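# Exact error of fully compressed neural networks regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ReLU networks of width $n$ whose weights, hidden ones included, are all generated from $k$ trainable numbers by a Gaussian matrix. For one hidden layer and inputs uniform on the sphere in $\mathbb R^d$, we determine the limiting approximation error exactly. If $k$ lies between $d^\ell$ and $d^{\ell+1}$ and $k=O(\sqrt{nd})$, polynomials of degree $\ell$ are fitted at no cost. The remaining error is the value of a Lasso problem over all neurons, with an explicit penalty proportional to $nd/k^2$. Thus compression acts as $\ell_1$ regularization, and the hidden neurons begin to adapt to the target at $k\asymp\sqrt{nd}$. We prove that this threshold is the same at every fixed depth, up to a logarithmic factor, and we bound the excess error of the least squares estimator.

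*Keywords:* Regression learning; Neural networks; Compressed projection; Intrinsic dimension; Feature learning

## 1. Introduction

A wide network may have many more neurons than there are samples. Following Maillard and Munos (2009), Zhang, Li, Sun, and Ji (2015) proposed to control overfitting by writing the outer weights as $A^T\beta$, where $A$ is a random matrix with $k$ rows. They estimated the added approximation error by $1/k$, up to logarithms.

Their hidden layer is frozen, so their model is linear. The advantage of neural networks over linear models comes from adapting the hidden neurons to the target (Barron, 1993). The basic question about compressed networks is therefore how much of this advantage survives when *all* weights are compressed. The same model underlies the intrinsic dimension experiments of Li, Farkhoor, Liu, and Yosinski (2018). Existing theory for it is of two kinds.

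(1) **Linear and quadratic models.** Here random projection behaves like ridge regression (Kabán, 2014; Thanei, Heinze, & Meinshausen, 2017). Cheng et al. (2026) use a formula of this type for a local quadratic model of the loss.

(2) **Geometric criteria.** Larsen, Fort, Becker, and Ganguli (2022) bound the necessary $k$ by the Gaussian width of a sublevel set of the loss. The criterion is sharp for convex sets. For a network the set is not convex, and its width is not evaluated.

In this paper we solve the nonlinear problem in high dimension. The main contributions are as follows.

(1) Take one hidden layer, $k$ between $d^\ell$ and $d^{\ell+1}$, and $k\asymp\sqrt{nd}$. We prove that the least squared error with which a compressed network approximates $f$ is

$$\inf_{v=\sum_i a_i\sigma(\sqrt d\,u_i\cdot x+b_i)}\Big\{\|Q(f-v)\|^2+4\tau^2\,\frac{nd}{k^2}\Big(\sum_i|a_i|\Big)^2\Big\}+o(1).\tag{1}$$

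Here $|u_i|=1$, the projection $Q$ removes polynomials of degree at most $\ell$, and $\tau$ is an explicit constant.

(2) At every fixed depth, compressed networks are no better than polynomials of degree $\ell$ when $k\ll\sqrt{nd}/\ln^2d$. They approximate any given sum of neurons with bounded $\sum|a_i|$ when $k\gg\sqrt{nd}$.

(3) Truncated least squares does at least as well as these errors once the sample size is much larger than $k\ln d$.

Section 2 describes the model. Section 3 gives the error estimates, Section 4 compares them with earlier work, Section 5 treats two examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries on neural networks and regression learning

Let $X$ be the unit sphere of $\mathbb R^d$, and let $\rho$ be a distribution on $X\times\mathbb R$ whose marginal $\rho_X$ is uniform. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm on $X$ or $X\times X$, and $\|\cdot\|=\|\cdot\|_2$. For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, put

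$$\mathcal E(g)=\int(g(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(g)=\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2 .$$

The regression function $f_\rho$ satisfies $\mathcal E(g)-\mathcal E(f_\rho)=\|g-f_\rho\|^2$.

Let $\sigma(z)=\max(z,0)$. A network with $L$ hidden layers of width $n$ and parameter vector $\theta=(W_1,\dots,W_L,c)$ is given by

$$\phi_0(x)=(x,1),\qquad \phi_l=n^{-1/2}\sigma(W_l\phi_{l-1}),\qquad N_\theta=c\cdot\phi_L .$$

For $L=1$ this is $n^{-1/2}\sum_jc_j\sigma(w_j\cdot x+b_j)$. Let $A$ have $k$ rows, one column for each parameter, and independent standard normal entries. The compressed set and its approximation error are

$$\mathcal G_k=\{N_{A^T\beta}:\beta\in\mathbb R^k\},\qquad \mathcal A_k(f)=\inf_{g\in\mathcal G_k}\|f-g\|^2 .$$

By homogeneity, $\mathcal G_k=\{tN_{A^T\beta}:t\ge0,\ |\beta|=1\}$.

Throughout, $d\to\infty$, while $k$, $n$ and the nonrandom target $f$ may depend on $d$. We fix integers $L,\ell\ge1$ and numbers $\delta,C_0>0$, and assume

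$$d^{\ell+\delta}\le k\le d^{\ell+1-\delta},\qquad k\le n\le d^{C_0},\qquad\|f\|\le C_0 .\tag{2}$$

Constants $C$ do not depend on $d$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, in the $L^2$ norm in the case of functions. Set

$$\alpha_d=k/\sqrt{nd}.$$

If $\alpha_d$ is bounded, then $k/n=\alpha_d^2d/k\le Cd^{-\delta}$.

For $|u|=1$ and $b\in\mathbb R$, let $\sigma_{u,b}(x)=\sigma(\sqrt d\,u\cdot x+b)$. Note that $\|\sigma_{u,b}-\sigma(b)\|\le1$. Let $\mathcal V(R)$ be the set of finite sums $\sum a_i\sigma_{u_i,b_i}$ with $\sum|a_i|\le R$. For $\psi$ of mean zero, define

$$\|\psi\|_*=\sup_{u,b}|\langle\psi,\sigma_{u,b}\rangle|\le\|\psi\| .$$

Let $P_r$ be the projection onto the spherical harmonics of degree $r$, a space of dimension $d_r\asymp d^r$, and let $Q=\sum_{r>\ell}P_r$. For independent standard normal $Z,b$ and the Hermite polynomials $\mathrm{He}_r$, put

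$$\tau_D^2=\sum_{r=\ell+1}^{D}\frac1{r!}\,\mathbf E_b\big(\mathbf E_Z\,\sigma(Z+b)\mathrm{He}_r(Z)\big)^2,\qquad\tau=\tau_\infty .$$

Every term is positive, since the inner expectation is $\pm\mathrm{He}_{r-2}(b)$ times the normal density at $b$.

We use standard concentration inequalities (Vershynin, 2018) and the following facts, where $\nabla$ is the spherical gradient.

- **(S1)** $\|\nabla F\|^2=\sum_r r(r+d-2)\|P_rF\|^2$. The resulting Poincaré inequality gives $\|F-\int F\|_p\le Cd^{-1/2}\|\nabla F\|_p$ for $p=2,4$, on $X$ and on $X\times X$. For $p=4$, apply it also to $(F-\int F)^2$.
- **(S2)** A polynomial of degree $D$ satisfies $\|F\|_p\le(p-1)^{D/2}\|F\|$ for $p\ge2$ (Beckner, 1992).
- **(S3)** Let $Y_{r,u}$ be the zonal harmonic of norm one, so that $\langle F,Y_{r,u}\rangle=d_r^{-1/2}P_rF(u)$. If $F$ depends only on $u\cdot x$, then $P_rF$ is a multiple of $Y_{r,u}$. Rotation invariant operators are scalar on each range of $P_r$.

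We identify kernels with their integral operators. For $d^{-\ell-1}\le\lambda\le1$, define

$$\Omega=\sum_{r\le\ell}d^{-r}P_r+\lambda I .$$

**Lemma 2.1.** *If $\Gamma$ is a polynomial with bounded degree and coefficients, then $-C\Omega\preceq\Gamma(x\cdot x')\preceq C\Omega$. Moreover, every $\chi\in L^2$ satisfies $\sum_{i=1}^d\langle x_i\chi,\Omega x_i\chi\rangle\le C\langle\chi,\Omega\chi\rangle$.*

**Proof.** The kernel $(x\cdot x')^j$ is positive semidefinite with trace one. Its eigenvalue in degree $r$ is therefore at most $1/d_r$, and it vanishes for $r>j$. This proves the first claim.

The kernel of $d^{-r}P_r$ is a polynomial in $x\cdot x'$ of degree $r$ that is bounded on $[-1,1]$, so it has bounded coefficients. Multiply it by $x\cdot x'$ and apply the first claim. For the term $\lambda I$, use $\sum x_i^2=1$. □

## 3. Fully compressed regression learning

Let $\xi$ be a standard Gaussian parameter vector. Our first two lemmas show that the set $\{A^T\beta:|\beta|=1\}$ behaves like the ball of radius $\sqrt k$ around $\xi$.

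**Lemma 3.1** (*See Gordon, 1988*). *Let $S$ be a closed set of parameters, and let $\xi'$ be standard Gaussian in $\mathbb R^k$, independent of $\xi$. Then*

$$\mathbf P\{A^T\beta\in S\text{ for some }|\beta|=1\}\le2\,\mathbf P\{\operatorname{dist}(\xi,S)\le|\xi'|\}.$$

**Proof.** For unit vectors $\beta,v$, compare the processes $v\cdot A^T\beta+Z$ and $\xi\cdot v+\xi'\cdot\beta$, where $Z$ is an independent standard normal variable. Their covariances differ by $(1-\beta\cdot\beta')(1-v\cdot v')$, which is nonnegative and vanishes for $\beta=\beta'$.

Subtract $v\cdot\theta$, maximize over $v$, and minimize over $\beta$ and $\theta\in S$. Gordon's min–max comparison (Ledoux & Talagrand, 1991, Corollary 3.13) shows that $\inf_\beta\operatorname{dist}(A^T\beta,S)+Z$ stochastically dominates $\operatorname{dist}(\xi,S)-|\xi'|$. Finally, $\mathbf P\{Z\le0\}=1/2$. □

**Lemma 3.2.** *Let $1/\ln d\le\eta\le1/4$ and $\gamma=\sqrt{1-\eta^2}$. Let $\tilde\xi,\xi$ be standard Gaussian vectors, jointly Gaussian with $\mathbf E\tilde\xi\xi^T=\gamma I$. Let $h$ be nonrandom with $|h|^2\le(1-2\eta)k$, and let $h'$ be a function of $\tilde\xi$ with $|h'|^2=o_P(\eta^3k)$. Then $A$ can be coupled with $(\tilde\xi,\xi)$ so that $\xi+h+h'$ is in the range of $A^T$ with probability tending to one.*

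**Proof.** Let $G$ be a Gaussian matrix with $j\ge2$ columns, $e$ a unit vector, $a\ge0$, and $Z$ an independent standard normal variable. Choose a unit vector $\beta$ as a function of $(G^Te,Z)$ so that $\beta\cdot G^Te=Z+a$ whenever $|Z+a|\le|G^Te|$. Since $(I-ee^T)G$ is independent of $(G^Te,Z)$, the vector $z=Ze+(I-ee^T)G\beta$ is standard Gaussian. If $\sqrt j-a\to\infty$, then $G\beta=z+ae$ with probability tending to one.

Apply this to the first $k-\lceil\eta k\rceil$ columns of $A^T$ with $ae=h/\gamma$, and call the resulting Gaussian vector $\tilde\xi$. Conditionally on this step, apply it to the remaining columns with $ae=h'/\eta$. This gives a standard Gaussian $z$ independent of $\tilde\xi$. Put $\xi=\gamma\tilde\xi+\eta z$. □

The next lemma is the main step. It says that, above degree $\ell$, a perturbation of length $\sqrt k$ cannot remove the noise $N_\xi$. It can only add a sum of neurons with total weight $\alpha/2$.

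**Lemma 3.3.** *Let $L=1$ and $\alpha_d\to\alpha<\infty$. Fix $D>\ell$ and put $\Pi=P_{\ell+1}+\dots+P_D$. The following limits hold in probability.*

(a) *$\|QN_\xi\|\to\tau$, $\|\Pi N_\xi\|\to\tau_D$ and $\|\Pi N_\xi\|_*\to0$. Also $\langle QN_\xi,F\rangle\to0$ for nonrandom $F$ of bounded norm.*

(b) *We have*
$$\sup_{|h|^2\le(1+1/\ln d)k}\ \inf_{v\in\mathcal V(\alpha/2)}\|\Pi(N_{\xi+h}-N_\xi-v)\|\to0 .$$

The proof is in Appendix A. We now obtain the exact approximation error.

**Theorem 3.4.** *Assume (2), $L=1$, $\alpha_d\to\alpha\in[0,\infty)$ and $\|\nabla f\|^2\le C_0d$. Then $\mathcal A_k(f)=\mathcal L_\alpha(f)+o_P(1)$, where*

$$\mathcal L_\alpha(f)=\inf\big\{\|Q(f-v)\|^2+\tau^2t^2:\ t\ge0,\ v\in\mathcal V(\alpha t/2)\big\}.$$

For $\alpha>0$ this is (1), and $\mathcal L_0(f)=\|Qf\|^2$. The gradient condition holds for polynomials of bounded degree and norm, and for Lipschitz functions of $\sqrt d\,x$.

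**Proof.** *Lower bound.* Fix $D>\ell$. By Lemma 3.3, uniformly over $|h|^2\le(1+1/\ln d)k$,

$$\Pi N_{\xi+h}=\Pi N_\xi+\Pi v+o_P(1)\quad\text{for some }v\in\mathcal V(\alpha/2),$$

and the inner products of $\Pi N_\xi$ with $f$ and $v$ are $o_P(1)$. In particular, $\|N_{\xi+h}\|\ge\tau_{\ell+1}-o_P(1)$. So, with probability tending to one, all $t>T:=3C_0/\tau_{\ell+1}$ give $\|f-tN_{\xi+h}\|^2\ge\|f\|^2\ge\mathcal L_\alpha(f)$. For $0\le t\le T$,

$$\begin{aligned}\|f-tN_{\xi+h}\|^2&\ge\|\Pi(f-tv)\|^2+\tau_D^2t^2-o_P(1)\\&\ge\mathcal L_\alpha(f)-\frac{\|\nabla(f-tv)\|^2}{Dd}-T^2(\tau^2-\tau_D^2)-o_P(1),\end{aligned}$$

where we used (S1). Since $|\nabla v|\le\alpha\sqrt d/2$, the two middle terms are arbitrarily small for large fixed $D$.

Given $\varepsilon>0$, let $S$ be the closure of

$$\{\theta:\inf_{t\ge0}\|f-tN_\theta\|^2<\mathcal L_\alpha(f)-\varepsilon\}.$$

We have shown that $\operatorname{dist}(\xi,S)^2\ge(1+1/\ln d)k>|\xi'|^2$ with probability tending to one. Lemma 3.1 gives the lower bound.

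*Two constructions.* Put $s=\lceil\ln d\rceil$, and let $v\in\mathcal V(R)$ with $R$ bounded. Maurey's sampling argument (see Barron, 1993) gives

$$\bar v=\frac Rs\sum_{j=1}^s\epsilon_j\sigma_{\bar u_j,\bar b_j},\qquad\epsilon_j=\pm1,\qquad\|Q(v-\bar v)\|=o(1).\tag{3}$$

We may truncate the biases so that $|\bar b_j|\le s$. Indeed, for $|b|\ge s$ the function $\sigma_{u,b}$ differs from an affine function by at most $(\sqrt d|u\cdot x|-s)_+$, so $\|Q\sigma_{u,b}\|=o(1)$.

Next let $F=\sum_{r\le\ell}F_r$, where $F_r$ is a homogeneous harmonic polynomial of degree $r$. Let $r'\in\{r,r+1\}$ be even. Then $F_r(w)b^{r'-r}$ is homogeneous and harmonic in $(w,b)$. For standard Gaussian vectors $(\tilde w,\tilde b)$ and $(w,b)$ with correlation $\gamma$, Gaussian integration by parts gives

$$\mathbf E\,F_r(\tilde w)\tilde b^{\,r'-r}\sigma(w\cdot x+b)=\gamma^{r'}\mu_{r'}F_r(x),\qquad\mu_j=\mathbf E\sigma^{(j)}(\sqrt2Z).$$

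The derivatives are distributional, and $\mu_j\ne0$ for even $j$. Hence $\omega(w,b)=\sum_rF_r(w)b^{r'-r}/(\gamma^{r'}\mu_{r'})$ satisfies

$$\mathbf E\,\omega(\tilde w,\tilde b)\sigma(w\cdot x+b)=F(x),\qquad(\mathbf E\omega^4)^{1/2}\le C\,\mathbf E\omega^2\le Cd^\ell\|F\|^2 .$$

Let $J$ index the last $\lceil\eta n\rceil$ neurons of the first layer. Define $e^F\in\mathbb R^n$ by $e_j^F=\sqrt n\,\omega(\tilde w_j,\tilde b_j)/|J|$ for $j\in J$, and $e_j^F=0$ otherwise. If the neurons in $J$ have their weights from $\xi$, independence gives

$$\mathbf E|e^F|^2+n\,\mathbf E\|e^F\cdot\phi_1-F\|^2\le Cd^\ell\|F\|^2/\eta .\tag{4}$$

*Upper bound.* Choose $(t,v)$ within a fixed $\varepsilon$ of the infimum $\mathcal L_\alpha(f)$. Then $t$ is bounded, and we may take it bounded away from zero. Apply (3) with $R=\alpha t/2$. Put $\eta=1/\ln d$ and $a^2=(1-3\eta)k/(2s)$. Let $h$ shift $(c_j,w_j,b_j)$ by $a(\epsilon_j,\bar u_j,\bar b_j/\sqrt d)$ for $j\le s$. Then $|h|^2\le(1-2\eta)k$ for large $d$. Since $\sigma$ is homogeneous and Lipschitz,

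$$tN_{\xi+h}=tN_\xi+v'+O_P(sa/\sqrt n),\qquad v'=\frac{ta^2}{\sqrt{nd}}\sum_{j\le s}\epsilon_j\sigma_{\bar u_j,\bar b_j}.$$

Here $sa/\sqrt n\to0$, $\|Q(v'-v)\|\to0$ and $\|v'\|\le C\ln d$.

It remains to correct the low degrees. Let $\nu$ be the contribution to $N_{\tilde\xi}$ of the neurons outside $J$. The neurons are independent and centred, so $\mathbf E\|\nu-N_\xi\|^2\le C\eta$. The polynomial

$$F=(I-Q)\big((f-v')/t-\nu\big)$$

has norm $O_P(\ln d)$ and is independent of the neurons in $J$. Let $h'$ add $e^F$ to the outer weights. By (2) and (4), applied conditionally on $F$, we have $|h'|^2=o_P(\eta^3k)$ and

$$f-tN_{\xi+h+h'}=Q(f-v)-tQN_\xi+o_P(1).$$

By Lemma 3.3(a), its squared norm is $\|Q(f-v)\|^2+\tau^2t^2+o_P(1)$. By Lemma 3.2, $tN_{\xi+h+h'}\in\mathcal G_k$ with probability tending to one. □

Theorem 3.4 identifies the price of compression.

(1) The penalty in (1) is the squared norm of the noise produced by the neurons that cannot be controlled. It fixes the regularization parameter at $4\tau^2nd/k^2$.

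(2) For fixed $k$, the penalty increases with the width. Adaptation begins when $k$ is of the order of the square root of the number $n(d+2)$ of parameters.

Additional layers do not change the order of this threshold, up to a logarithmic factor.

**Theorem 3.5.** *Assume (2), and let $L\ge1$ be arbitrary.*

(i) *If $\alpha_d\ln^2d\to0$, then $\mathcal A_k(f)=\|Qf\|^2+o_P(1)$.*

(ii) *If $\alpha_d\to\infty$, then $\mathcal A_k(f)\le\inf_{v\in\mathcal V(R)}\|Q(f-v)\|^2+o_P(1)$ for every fixed $R$.*

The upper bounds carry the above constructions through the later layers. The lower bound controls the empirical kernel of each layer outside an event of probability $e^{-Ck\ln d}$. The details are in Appendix B.

We finally add the sample error. Let $g_{\mathbf z}\in\mathcal G_k$ minimize $\mathcal E_{\mathbf z}$ to within $1/m$, and let $\pi_M$ be truncation to $[-M,M]$.

**Theorem 3.6.** *Assume (2) for $f=f_\rho$, and let $|y|\le M$ almost surely. For every $A$, each element of $\mathcal G_k$ has excess error at least $\mathcal A_k(f_\rho)$, and*

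$$\mathbf E_{\mathbf z}\,\mathcal E(\pi_Mg_{\mathbf z})-\mathcal E(f_\rho)\le\mathcal A_k(f_\rho)+CM^2\sqrt{\frac{k\ln d}{m}}+\frac1m .$$

**Proof.** The first claim is the definition of $\mathcal A_k$. For the second, we follow the counting argument of Bartlett, Harvey, Liaw, and Mehrabian (2019). Once the activation signs in the earlier layers are fixed, each preactivation is a polynomial of bounded degree in the $k$ variables $\beta$. Warren's bound, applied layer by layer, allows at most $(Cjn)^{Ck}$ sign patterns on $j$ inputs with thresholds. So $\mathcal G_k$ has pseudo-dimension at most $Ck\ln d$, and

$$\mathbf E_{\mathbf z}\sup_{g\in\mathcal G_k}|\mathcal E(\pi_Mg)-\mathcal E_{\mathbf z}(\pi_Mg)|\le CM^2\sqrt{k\ln d/m}.$$

For each fixed $g\in\mathcal G_k$ we have $\mathcal E_{\mathbf z}(\pi_Mg_{\mathbf z})\le\mathcal E_{\mathbf z}(g)+1/m$. Take expectations and minimize over $g$. □

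At the threshold, $n\asymp k^2/d\ge kd^\delta$. The sample error therefore vanishes throughout the nonempty range $k\ln d\ll m\ll n$, where the neurons outnumber the samples.

## 4. Related work

### 4.1. Comparison with compressed linear regression

Maillard and Munos (2009) and Zhang et al. (2015) compress fixed features. With frozen Gaussian hidden weights, the compressed set is a linear space of dimension at most $k$ whose law is rotation invariant. By (S3), the expected projection onto its image under $Q$ has norm at most $k/d_{\ell+1}$. Its error is thus at least $\|Qf\|^2-o_P(1)$ at every width.

This is the polynomial barrier that Ghorbani, Mei, Misiakiewicz, and Montanari (2021) established for linearized networks. Theorem 3.5 proves it for a nonlinear class in which every weight can change by its own size. Theorem 3.4 gives the exact error as the barrier is crossed.

### 4.2. Comparison with training in random subspaces

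Larsen et al. (2022) brought Gordon's theorem to this problem. The comparison of Gaussian projections with a ball around a Gaussian vector also underlies the outer bounds of Montanari and Zhou (2022). Cheng et al. (2026) treat convex sublevel sets and quadratic models, and note that the exact conic transition does not apply to nonconvex sets. Zhang (2026) gives sharp rates on Hölder classes when the affine map is designed, rather than drawn at random. We know of no earlier exact error formula for a randomly compressed network with trainable hidden neurons.

### 4.3. Comparison with weight decay and Bayesian networks

The passage from a Euclidean budget on the weights to an $\ell_1$ budget on the neurons is known from weight decay (Neyshabur, Tomioka, & Srebro, 2015; Ongie, Willett, Soudry, & Srebro, 2020). Lemma 3.3 shows that it holds, with the same constant, around a Gaussian vector much longer than the perturbation.

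For Bayesian networks, Rubin, Davidovich, and Ringel (2025) argue heuristically that features are learned by a few specialized neurons. In a two-layer example they predict about $\sqrt{n/d}$ of them, which at a cost of $d$ each suggests the scale $\sqrt{nd}$. Our upper bounds use the same mechanism. The large deviation principles of Macci et al. (2026) concern speed $n$ in fixed dimension, whereas here $k\ll n$ at the threshold and $d\to\infty$.

## 5. Examples and analysis

**A single neuron.** Let $L=\ell=1$ and $f=\sigma_{u,0}$. Apply Taylor's formula to $\mathbf E\sigma(Z+b)\sigma(Z'+b)$ as a function of the correlation $r$ of $Z$ and $Z'$. This gives, uniformly in $b$,

$$\|Q\sigma_{u',b}\|^2\to\int_0^1\frac{(1-r)\,e^{-b^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr .$$

The maximum, at $b=0$, is $\mu=\frac14-\frac1{2\pi}$. The Gaussian average over $b$ is $\tau^2=\frac13-\frac{\sqrt3}{2\pi}$. For $v\in\mathcal V(R)$ with $R\le1$, it follows that $\|Q(f-v)\|\ge\sqrt\mu\,(1-R)-o(1)$, with asymptotic equality for $v=Rf$. Theorem 3.4 yields

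$$\mathcal A_k(f)\to\Big(\frac1\mu+\frac{\alpha^2}{4\tau^2}\Big)^{-1}\quad\text{in probability}.$$

So in this range a target with $d$ parameters is approximated with vanishing error only if $k/\sqrt{nd}\to\infty$.

**The normalized network.** Zhang et al. (2015) use the network

$$N(x)=\frac{\sum_jc_je^{-B|x-a_j|}}{\sum_je^{-B|x-a_j|}},\qquad B>0 .$$

It behaves very differently when all the $(c_j,a_j)$ are compressed. If $s\le n$ and $k>s(d+1)$, then almost surely every such network with $s$ neurons is a uniform limit of compressed ones.

To see this, solve for $\beta_0$ giving the required first $s$ neurons. Choose $\beta_1\ne0$ in the kernel of the same $s(d+1)$ equations, as a function of those equations only. Along $\beta_0+t\beta_1$, every other centre almost surely tends to infinity linearly in $t$. Its activation decays exponentially, while its coefficient grows at most linearly. Thus localized neurons can be switched off with one extra parameter, and the threshold $\sqrt{nd}$ does not arise for them.

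## 6. Conclusions

We have determined the limiting error of a fully compressed ReLU network with one hidden layer. It is the value of a Lasso problem with penalty $4\tau^2nd/k^2$. At every fixed depth, the hidden neurons begin to adapt near $k=\sqrt{nd}$.

The results assume uniform inputs, a Gaussian matrix, and $k$ away from integer powers of $d$. For $L\ge2$, a logarithmic gap remains and the critical error curve is not determined. We do not address how to compute the least squares minimizer.

## Appendix A. Proof of Lemma 3.3

Write $\xi=(c_j,w_j,b_j)_{j\le n}$ and $u_j=w_j/|w_j|$. Take $\lambda=d^{-\ell-1}+(\ln d)/n$, so that $k\lambda\le Cd^{-\delta}\ln d$. Constants may depend on $D$.

**Step 1: a good event.** With probability tending to one,

$$|c_j|\le\ln d,\qquad\tfrac12\le|w_j|/\sqrt d\le2,\qquad|u_i\cdot u_j|\le d^{-1/3}\quad(i\ne j).\tag{5}$$

The operator $\sum_jY_{r,u_j}\otimes Y_{r,u_j}$ is a sum of independent rank one projections with mean $(n/d_r)P_r$. By the matrix Chernoff inequality (Tropp, 2012), with probability tending to one its norm is at most $C(n/d_r+\ln d)$ for all $r\le D+1$. On this event, (S3) gives

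$$\sum_j\langle F_j,\chi\rangle^2\le Cn\langle\chi,\Omega\chi\rangle\tag{6}$$

simultaneously for all polynomials $\chi$ of degree at most $D+1$ and all functions $F_j$ of $u_j\cdot x$ with $\|F_j\|\le1$.

**Step 2: proof of (a).** The covariance operator of $c_1\sigma(w_1\cdot x+b_1)$ is rotation invariant with bounded trace. On the range of $Q$, its operator norm and squared Hilbert–Schmidt norm are therefore at most $C/d$. Hence $\langle QN_\xi,F\rangle\to0$, and the variances of $\|QN_\xi\|^2$ and $\|\Pi N_\xi\|^2$ are at most $C/n+C/d$. Their means tend to $\tau^2$ and $\tau_D^2$, because $|w_1|/\sqrt d\to1$ and $\sqrt d\,u\cdot x$ converges to $Z$ with all moments.

Condition on hidden weights satisfying (5) and (6), and let $\ell<r\le D$. Then $\langle N_\xi,Y_{r,u}\rangle$ is a centred Gaussian variable with variance at most $C\lambda$. It is a polynomial of degree $r$ in $u$. By Bernstein's inequality on great circles, its supremum norm is at most twice its maximum modulus on a fixed net of $e^{Cd}$ points. Therefore

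$$\|\Pi N_\xi\|_*\le\sum_{r=\ell+1}^D\sup_u|\langle N_\xi,Y_{r,u}\rangle|=O_P(\sqrt{d\lambda})=o_P(1).$$

**Step 3: one neuron.** Let $\psi=\Pi\psi$ have norm one, and put

$$\Psi(w,b)=\langle\psi,\sigma(w\cdot x+b)\rangle,\qquad H=d^{-1}\int\nabla\psi\,\nabla\psi^T\,d\rho_X .$$

By (S1), $\operatorname{tr}H\le C$. We claim that for $|u|=1$, $v\perp u$ and all real $a,b$,

$$|\Psi(au+v,b)-\Psi(au,b)|\le\frac{|v|}{\sqrt d}\Big(\|\psi\|_*+C\sqrt{u^THu}+\frac C{\sqrt d}\Big).\tag{7}$$

Let $U_{u,v}(x)=\sigma(au\cdot x+v\cdot x+b)-\sigma(au\cdot x+b)$, so that $\|U_{u,v}\|\le|v|/\sqrt d$. Draw $u'$ uniformly from $X$. Let $e$ be the direction of its component orthogonal to $u$, and let $O$ be the rotation in the plane of $u,e$ that takes $u$ to $u'$. Integrating the generator of this rotation, and then using Hölder's inequality and (S2), we get

$$\|\psi\circ O^{-1}-\psi\|\le\pi\big\|(u\cdot x)\,e\cdot\nabla\psi-(e\cdot x)\,u\cdot\nabla\psi\big\|\le C\big(\sqrt{u^THu}+\sqrt{e^THe}\big).$$

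Also

$$\langle\psi,U_{u,v}\rangle=\langle\psi\circ O^{-1},U_{u',Ov}\rangle,\qquad\|U_{u',Ov}-U_{u',v}\|\le2|v\cdot e|/\sqrt d .$$

Since $e$ is uniform on the unit sphere of $u^\perp$, we have $\mathbf E\,e^THe\le C/d$ and $\mathbf E|v\cdot e|\le C|v|/\sqrt d$. So replacing $U_{u,v}$ by $\mathbf E_{u'}U_{u',v}$ costs at most the last two terms of (7).

The law of $\zeta=au'\cdot x$ does not depend on $x$. Thus

$$\mathbf E_{u'}U_{u',v}(x)=\mathbf E_\zeta\,\sigma(v\cdot x+b+\zeta)-\text{constant}.$$

Its inner product with $\psi$ has absolute value at most $\|\psi\|_*|v|/\sqrt d$. This proves (7).

**Step 4: proof of (b).** We work on the event of Step 1. All estimates are uniform in $\psi$ and in $h=(c_j',w_j',b_j')_j$ with $|h|^2\le2k$. Put $\hat b_j=b_j+b_j'$ and $\varepsilon_j=|w_j'|/\sqrt d$. Then $\sqrt n\langle\psi,N_{\xi+h}-N_\xi\rangle=T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=\sum_jc_j\,[\Psi(w_j,\hat b_j)-\Psi(w_j,b_j)],\\T_2&=\sum_jc_j\,[\Psi(w_j+w_j',\hat b_j)-\Psi(w_j,\hat b_j)],\\T_3&=\sum_jc_j'\,\Psi(w_j+w_j',\hat b_j).\end{aligned}$$

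*The term $T_1$.* Each bracket is $b_j'\langle F_j,\psi\rangle$ with $F_j$ as in (6). Since $\langle\psi,\Omega\psi\rangle=\lambda$, we obtain $|T_1|\le C\sqrt{kn\lambda}\,\ln d=o(\sqrt n)$.

*The term $T_2$.* Use

$$|\sigma(z+y)-\sigma(z)-y\mathbf 1_{z>0}|\le|y|\mathbf 1_{|z|\le|y|},\qquad z=w_j\cdot x+\hat b_j,\quad y=w_j'\cdot x .$$

The linear part of $T_2$ is $\sum_{j,i}c_jw_{ji}'\langle F_j,x_i\psi\rangle$, where $F_j=\mathbf 1_{z>0}$. By Cauchy–Schwarz, (6) and Lemma 2.1, it is again at most $C\sqrt{kn\lambda}\,\ln d$.

For the remainder, $z$ has bounded density and $\rho_X\{|y|>\varepsilon_j\ln d\}\le1/n$. Hence $\rho_X\{|z|\le|y|\}\le C\varepsilon_j\ln d+1/n$. Take $p=\ln d$, so that $n^{1/p}\le C$. Hölder's inequality and (S2) give

$$\int|\psi y|\mathbf 1_{|z|\le|y|}\le\|\psi\|_{2p}\|y\|_{2p}\big(C\varepsilon_j\ln d+1/n\big)^{1-1/p}\le(\ln d)^C\big(\varepsilon_j^2+\varepsilon_j/n\big).$$

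The remainders sum to at most $(\ln d)^C(k/d+1)$. Since $k/d\le C\sqrt{n/d}$, we conclude that $T_2=o(\sqrt n)$.

*The term $T_3$.* If $\varepsilon_j>\ln d$, homogeneity and (5) give

$$|\Psi(w_j+w_j',\hat b_j)|\le(\varepsilon_j+2)\|\psi\|_*\le\varepsilon_j(\|\psi\|_*+o(1)).$$

For the other indices, write $w_j+w_j'=a_ju_j+v_j$ with $v_j\perp u_j$. Then $|v_j|\le|w_j'|$ and $|a_j|\le3\sqrt d\ln d$. Apply (6) to the functions $\sigma(a_ju_j\cdot x+\hat b_j)-\sigma(\hat b_j)$, whose norms are at most $3\ln d$. This shows that the sum of $|c_j'\Psi(a_ju_j,\hat b_j)|$ over these indices is $o(\sqrt n)$. We bound the remaining differences by (7).

At most $C\ln d$ indices have $u_j^THu_j>1/\ln d$. Indeed, by (5), any set $J'$ of at most $d^{1/3}$ indices has Gram matrix of norm at most $2$, and so $\sum_{j\in J'}u_j^THu_j\le2\operatorname{tr}H$. Those exceptional indices with $\varepsilon_j\le\ln d$ contribute at most $C\sqrt k\ln^2d=o(\sqrt n)$. For the rest, (7) gives the bound $\varepsilon_j(\|\psi\|_*+o(1))$.

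Finally, $\sum_j|c_j'|\varepsilon_j\le|h|^2/(2\sqrt d)=O(\sqrt n)$. Altogether,

$$\langle\psi,N_{\xi+h}-N_\xi\rangle\le\frac{|h|^2}{2\sqrt{nd}}\,\|\psi\|_*+o(1).$$

For $|h|^2\le(1+1/\ln d)k$, the right side is at most $\frac\alpha2\|\psi\|_*+o(1)$. Since $\frac\alpha2\|\cdot\|_*$ is the support function of the convex set $\Pi\mathcal V(\alpha/2)$, the separation theorem gives (b). □

## Appendix B. Proof of Theorem 3.5

### B.1. Upper bounds

Take $\eta=1/4$ and $\bar v$ from (3), with $R=0$ in case (i). Put $a^2=k/(4s)$. Let $h$ shift row $j\le s$ of $W_1$ by $a(\bar u_j,\bar b_j/\sqrt d)$, so that $|h|^2\le k/2$. Let $\phi_l$ be the layers of $N_{\xi+h}$.

Set $F=(I-Q)(f-\bar v)$. Let $e_1$ be $e^F$ with its first $s$ entries replaced by $\epsilon_jR\sqrt{nd}/(sa)$. These entries have total squared length $4R^2k/\alpha_d^2$, and they reproduce $\bar v$ with error $O_P(\sqrt d/a)$. Together with (4), this gives

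$$|e_1|^2=o_P(k),\qquad e_1\cdot\phi_1=\bar v+F+o_P(1).$$

For $l\ge2$, put $e_l=2\tilde W_le_{l-1}/(\gamma\sqrt n)$, where $\tilde W_l$ is the corresponding block of $\tilde\xi$. Then $|e_l|^2=o_P(k)$. For rows $\tilde w$ of $\tilde W_l$ and $w$ of $W_l$, we have $\mathbf E(\tilde w\cdot e)\sigma(w\cdot\phi)=\gamma\,e\cdot\phi/2$. Conditionally on the earlier layers, $e_l\cdot\phi_l(x)$ therefore has mean $e_{l-1}\cdot\phi_{l-1}(x)$ and variance at most $C|e_{l-1}|^2|\phi_{l-1}(x)|^2/n$. Since $k\le n$ and $\mathbf E\int|\phi_l|^2\le C$, it follows that $e_L\cdot\phi_L=\bar v+F+o_P(1)$.

Choose nonrandom $t\to0$ so slowly that $|e_L|^2/t^2=o_P(k)$, and let $h'$ add $e_L/t$ to the outer weights. As $\|N_{\xi+h}\|=O_P(1)$,

$$f-tN_{\xi+h+h'}=f-e_L\cdot\phi_L-tN_{\xi+h}=Q(f-v)+o_P(1).$$

Lemma 3.2 now proves (ii) and the upper bound in (i).

### B.2. Lower bound in (i)

With probability tending to one, the operator norm of $A$ is at most $d^C$. The map $\beta\mapsto N_{A^T\beta}$ from the unit sphere to $L^2$ is then $d^C$-Lipschitz. Fix a net of at most $e^{C_1k\ln d}$ unit vectors that approximates all these functions to within $1/d$. Put

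$$q=2C_1k\ln d,\qquad\lambda=d^{-\ell-1}+\frac{q\ln d}{nd},\qquad\psi=Qf .$$

Then $d\le q=o(n)$ and $q\lambda\to0$. Call an event *overwhelming* if it fails with probability at most $d^Ce^{-q}$. We shall prove that

$$|\langle\psi,N_\xi\rangle|\le C\sqrt{q\lambda}\quad\text{and}\quad\|QN_\xi\|\ge1/C\tag{8}$$

on an overwhelming event. By the union bound and the net, $\langle\psi,N\rangle=o_P(1)$ and $\|QN\|\ge1/C-o_P(1)$ uniformly over $N=N_{A^T\beta}$ with $|\beta|=1$. The theorem then follows from

$$\|f-tN\|^2\ge\|\psi\|^2-\langle\psi,N\rangle^2/\|QN\|^2 .$$

Let $K_l(x,x')=\phi_l(x)\cdot\phi_l(x')$ for the network $N_\xi$, and put $\ell'=2\ell+2$. We show by induction that the following statements hold on an overwhelming event.

- **(H1)** $\phi_l$ is bounded by $C$ and is $C$-Lipschitz.
- **(H2)** There are a number $a_l$ and a function $\kappa_l$ on $[-1,1]$, bounded by $C$ together with its first $\ell'$ derivatives, such that
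$$\|K_l(x,x)-a_l\|_4+\|K_l(x,x')-\kappa_l(x\cdot x')\|_4\le C\sqrt\lambda .$$
Moreover, $(a_l,\kappa_l(0))=(\bar a_l,\bar s_l)+o(1)$ for constants $0<\bar s_l<\bar a_l$.
- **(H3)** $\langle\chi,K_l\chi\rangle\le C\langle\chi,\Omega\chi\rangle$ for all $\chi=x_{i_1}\cdots x_{i_j}\psi$ with $0\le j\le(L-l)\ell'$.

They hold for $K_0=1+x\cdot x'$ by Lemma 2.1. Condition on a layer $l-1$ that satisfies them, and denote its data by $\phi,K,a,\kappa,\bar a,\bar s$. Let $\bar K$ be the conditional mean of $K_l$. Statement (H1) for layer $l$ follows because the operator norm of $W_l$ exceeds $3\sqrt n$ with probability at most $e^{-n/2}$.

**Step 1: the conditional mean.** We have $\bar K=T(y)$, where $y=(K(x,x),K(x',x'),K(x,x'))$, and $T(y)=\mathbf E\sigma(Z)\sigma(Z')$ for a centred Gaussian pair with these variances and covariance. The function $T$ is smooth near $(\bar a,\bar a,\bar s)$. Extend it from a neighbourhood of that point to a smooth, compactly supported $\tilde T$ that is symmetric in its first two arguments. By (H1), (H2) and concentration on the sphere, $T(y)=\tilde T(y)$ outside a set of measure $Ce^{-d/C}$.

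Put $y^0=(a,a,\kappa(x\cdot x'))$. Since $\|y-y^0\|_4\le C\sqrt\lambda$,

$$\|\bar K-\tilde T(y^0)\|_4\le C\sqrt\lambda .\tag{9}$$

Expand $\tilde T$ to first order at $y^0$. The remainder has $L^2$ norm at most $C\lambda$, and the coefficients are functions of $x\cdot x'$ with $\ell'$ bounded derivatives. Replace them by their Taylor polynomials at zero, at a cost of $C\|(x\cdot x')^{\ell'}\|\le C\lambda$. With $\Delta(x)=K(x,x)-a$, we obtain the pointwise identity

$$\bar K=\Gamma_0+\Gamma_1\cdot(\Delta(x)+\Delta(x'))+\Gamma_2\cdot K+\mathcal R,\qquad\|\mathcal R\|\le C\lambda,$$

where the $\Gamma_i$ are polynomials in $x\cdot x'$ of degree less than $\ell'$ with bounded coefficients.

Let $\chi$ be one of the functions in (H3) for layer $l$. Each of the four terms contributes at most $C\langle\chi,\Omega\chi\rangle$ to $\langle\chi,\bar K\chi\rangle$:

- For $\Gamma_0$, use Lemma 2.1.
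- For $\Gamma_1$, the contribution is at most $2\|\Delta\|_4\|\chi\|\|\Gamma_1\chi\|_4$. We have $\sqrt\lambda\|\chi\|\le\|\Omega^{1/2}\chi\|$, while (S2) and Lemma 2.1 give $\|\Gamma_1\chi\|_4\le C\|\Omega^{1/2}\chi\|$.
- For $\Gamma_2$, the monomial $(x\cdot x')^j$ contributes $\sum_{i_1,\dots,i_j}\langle x_{i_1}\cdots x_{i_j}\chi,Kx_{i_1}\cdots x_{i_j}\chi\rangle$. Apply (H3) for layer $l-1$, and then apply Lemma 2.1 $j$ times.
- For $\mathcal R$, use $\Omega\succeq\lambda I$.

Thus

$$\langle\chi,\bar K\chi\rangle\le C\langle\chi,\Omega\chi\rangle .\tag{10}$$

**Step 2: proof of (H2).** Let $F=K_l-\bar K$. At almost every $(x,x')$, the vector $(F,\nabla F)$ has at most $2d+1$ coordinates and is an average of $n$ independent centred vectors. Before centring, their one-dimensional marginals are bounded by sums of at most three products of two Gaussian variables with bounded variance. Bernstein's inequality and a net, together with $d\le q\le n$, give

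$$\big(\mathbf E|(F,\nabla F)|^q\big)^{1/q}\le C\sqrt{q/n}.$$

Integrate the $q$th power over $X\times X$ and apply Markov's inequality. On an overwhelming event, $\|F\|_4+\|\nabla F\|_4\le C\sqrt{q/n}$. Then $\int F=o(1)$, and (S1) gives

$$\Big\|F-\int F\Big\|_4\le C\sqrt{q/(nd)}\le C\sqrt\lambda .$$

The same argument applies to $F(x,x)$. By (9) and the identity $\bar K(x,x)=K(x,x)/2$, statement (H2) holds with

$$\kappa_l=\tilde T(a,a,\kappa(\cdot))+\int F,\qquad a_l=\frac a2+\int F(x,x)\,d\rho_X .$$

The limiting constants are $\bar a_l=\bar a/2$ and $\bar s_l=T(\bar a,\bar a,\bar s)\in(0,\bar a_l)$.

**Step 3: proof of (H3).** Let $\chi'$ be a fixed function of mean zero and norm one. For a standard Gaussian vector $w$, put $\Psi=\langle\chi',\sigma(w\cdot\phi)\rangle$. We first show that $\Psi$ is subgaussian at scale $d^{-1/2}$.

Choose a unit vector $e$ such that $\int\phi$ is a multiple of $e$. Write $w=Ze+w'$ with $w'\perp e$, and put $\phi'=\phi-(e\cdot\phi)e$. Since $\int\phi'=0$, (S1) and (H1) give $\|v\cdot\phi'\|\le C|v|/\sqrt d$ for all $v$. For fixed $Z$, the variable $\Psi$ is therefore $C/\sqrt d$-Lipschitz in $w'$. Its conditional mean is the inner product of $\chi'$ with

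$$x\mapsto\mathbf E_{Z'}\,\sigma\big(Z\,e\cdot\phi(x)+Z'|\phi'(x)|\big),$$

where $Z'$ is standard normal. This function is $C(1+|Z|)$-Lipschitz, so (S1) bounds the conditional mean by $C(1+|Z|)/\sqrt d$ in absolute value. Gaussian concentration now gives $\mathbf Ee^{c_0d\Psi^2}\le2$ for a constant $c_0>0$.

Put $\zeta=c_0d/(4\ln n)$. Separating the cases $\zeta\Psi^2\le1$ and $\zeta\Psi^2>1$, we have

$$e^{\zeta\Psi^2}\le1+2\zeta\Psi^2+n^{-2}e^{c_0d\Psi^2}.$$

The quantity $\langle\chi',K_l\chi'\rangle$ is an average of $n$ independent copies of $\Psi^2$. By Chernoff's bound, with probability at least $1-e^{-q}$,

$$\langle\chi',K_l\chi'\rangle\le2\langle\chi',\bar K\chi'\rangle+\frac{q+1}{n\zeta}\le2\langle\chi',\bar K\chi'\rangle+C\lambda .$$

Apply this to the normalized functions $\chi-P_0\chi$, for the at most $d^C$ functions $\chi$ in (H3). The kernels $K_l$ and $\bar K$ are bounded and positive semidefinite. Removing or restoring $P_0\chi$ therefore costs at most a factor two and a term $C\|P_0\chi\|^2\le C\langle\chi,\Omega\chi\rangle$. With (10), this proves (H3) and completes the induction.

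**Step 4: proof of (8).** The trace of $QK_lQ$ is an average of $n$ conditionally independent subexponential variables $\|Q\sigma(w_j\cdot\phi)\|^2$. On an overwhelming event it is within $C\sqrt{q/n}$ of its conditional mean. For $l=1$ that mean tends to $\tau^2$. For $l\ge2$ it is at least $\frac14\operatorname{tr}(QK_{l-1}Q)$, because $z=\sigma(z)-\sigma(-z)$. Hence

$$\operatorname{tr}(QK_LQ)\ge4^{1-L}\tau^2-o(1).$$

The projection $Q$ annihilates the kernel given by the Taylor polynomial of $\kappa_L$ of degree $\ell$. So (H2) gives $\|QK_LQ\|_{\mathrm{HS}}\le C\sqrt\lambda$. Also, (H3) gives $\langle\psi,K_L\psi\rangle\le C\lambda$.

Given the hidden layers, $N_\xi$ is a centred Gaussian function with covariance $K_L$. The Gaussian tail bound gives the first inequality in (8). The lower tail bound for Gaussian quadratic forms (Laurent & Massart, 2000, Lemma 1) gives, with probability at least $1-e^{-q}$,

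$$\|QN_\xi\|^2\ge\operatorname{tr}(QK_LQ)-2\sqrt q\,\|QK_LQ\|_{\mathrm{HS}}\ge4^{1-L}\tau^2-o(1).$$

This is the second inequality in (8). □

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, *39*, 930–945.

Bartlett, P. L., Harvey, N., Liaw, C., & Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, *20*(63), 1–17.

Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proceedings of the National Academy of Sciences*, *89*, 4816–4819.

Cheng, A., Eslamian, A., Cheng, J., Zargham, M., & Cheng, Q. (2026). Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597.

Ghorbani, B., Mei, S., Misiakiewicz, T., & Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, *49*, 1029–1054.

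Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, *1317*, 84–106.

Kabán, A. (2014). New bounds on compressive linear least squares regression. In *AISTATS*.

Larsen, B. W., Fort, S., Becker, N., & Ganguli, S. (2022). How many degrees of freedom do we need to train deep networks: a loss landscape perspective. In *ICLR*.

Laurent, B., & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, *28*, 1302–1338.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Li, C., Farkhoor, H., Liu, R., & Yosinski, J. (2018). Measuring the intrinsic dimension of objective landscapes. In *ICLR*.

Macci, C., Pacchiarotti, B., Papagiannouli, K., Torrisi, G. L., & Trevisan, D. (2026). Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276.

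Maillard, O. A., & Munos, R. (2009). Compressed least-squares regression. In *NIPS*.

Montanari, A., & Zhou, K. (2022). High-dimensional projection pursuit: outer bounds and applications to interpolation in neural networks. In *COLT*.

Neyshabur, B., Tomioka, R., & Srebro, N. (2015). In search of the real inductive bias: on the role of implicit regularization in deep learning. In *ICLR Workshop*.

Ongie, G., Willett, R., Soudry, D., & Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. In *ICLR*.

Rubin, N., Davidovich, O., & Ringel, Z. (2025). Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165.

Thanei, G. A., Heinze, C., & Meinshausen, N. (2017). Random projections for large-scale regression. In *Big and complex data analysis*. Springer.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

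Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Zhang, S. (2026). Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157.

Zhang, Y., Li, Y., Sun, J., & Ji, J. (2015). Estimates on compressed neural networks regression. *Neural Networks*, *63*, 10–17.
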